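\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\RR}{\mathscr R}
\newcommand{\PP}{\mathscr P}
\newcommand{\Rel}{\mathrm{rel}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert #1\Bigr\rVert}
\newcommand{\sg}{\operatorname{sg}}

\title{How Much Depth Does a Large Library Cost?\\
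A Sharp Synthesis Law for Quantized Neural Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How fast can a depth-$D$ residual network, choosing one of $J$ low-bit
operations per step, approach its infinite-depth limit uniformly over all
inputs? \citet{Sol26} proved the rate $O(J^2/D)$, and better rounding of the
operation counts gives $O(J/D)$. Neither bound is informative when the library
is larger than the depth. We determine the joint worst-case rate. For
Lipschitz operations on inputs of dimension $d\ge3$ it is
\[
 \Theta\bigl(\min\{J^{(d-2)/(2d-2)}D^{-1},\ D^{-1/2-1/d}\}\bigr)
\]
for all $J\ge2$ and $D\ge1$, with no logarithmic gap. For input smoothness $r$
and $d>2r$, the same law holds with $d/r$ in place of $d$. When $d<2r$ the rate
is $\Theta(D^{-1})$ with a constant independent of $J$. At $d=2r$ our bounds
agree up to a power of $\log\min\{J,D\}$. The upper bounds allow overlapping,
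noncommuting, state-dependent operations and arbitrary measurable relaxed
controls. The lower bound for $d>2r$ uses one-bit output weights, and a single
teacher shows that the exponent of $J$ is necessary. The new rate replaces the
synthesis term in the floor--depth--metadata--arithmetic resource law.
\end{abstract}

\section*{At a Glance: Master Law and Central Claims}

\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Master law.} Let $\nu$ be input dimension divided by input smoothness.
The best implemented error and the structural floor satisfy
\begin{equation}
 \bigl|E^{\mathrm{impl}}_{D,s}(F^\star)-E_{\Omega,\infty}(F^\star)\bigr|
 \le\underbrace{K\,\frac{\Psi_\nu(J,D)}{D}}_{\text{synthesis}}
 +\underbrace{L_\Omega\Phi_{L_z}(T)\,\delta_s}_{\text{metadata}}
 +\underbrace{\mathcal A_D}_{\text{arithmetic}},
 \label{eq:master}
\end{equation}
where $K$ depends on neither $J$ nor $D$, and
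\begin{equation}
 \Psi_\nu(J,D)=
 \begin{cases}
  1,&\nu<2,\\
  \log^2(e\min\{J,D\}),&\nu=2,\\
  \min\bigl\{J^{\frac{\nu-2}{2\nu-2}},\ D^{\frac12-\frac1\nu}\bigr\},&\nu>2.
 \end{cases}
 \label{eq:Psi}
\end{equation}
The corresponding factor in \citet{Sol26} is of order $J^2$.

\medskip
\textbf{1. Sufficiency.} The synthesis radius in \eqref{eq:master} is valid for
every input-regular library, however large (Theorem~\ref{thm:main}).

\textbf{2. Necessity.} For $\nu\ne2$ it is optimal up to a constant at every
pair $(J,D)$ (Theorem~\ref{thm:lower}). For $\nu>2$ one fixed teacher forces
the power of $J$ (Theorem~\ref{thm:fixed}).

\textbf{3. Applicability.} Networks that apply Lipschitz layers to each input
are input-regular (Proposition~\ref{prop:arch}).
\end{minipage}}

\section{Introduction}

\citet{Sol26} describes a quantized residual network as a schedule that picks,
at each of $D$ small steps, one field from a finite library. Mixing the fields
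continuously gives a relaxed system. The distance from a target map to the
relaxed reachable set is the error left at infinite depth, called the
structural floor. The main theorem of that paper bounds the Hausdorff distance
between the pure and relaxed reachable sets by $C_{\mathrm{syn}}/D$. Its master
law and its finite-depth certificates rest on this estimate.

The constant $C_{\mathrm{syn}}$ obtained there is quadratic in the library
size $J$. A library containing every $b$-bit setting of a block with $P$
parameters has $J=2^{bP}$, so even a linear dependence would require
exponential depth. This leaves the following question.
\begin{quote}
\emph{What is the true cost of pure synthesis when both the depth and the
library may grow?}
\end{quote}

\subsection{From counting operations to balancing their outputs}

Classical switching rules keep the number of uses of each operation close to
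its relaxed share. The $J$ rounding errors are then added by the triangle
inequality. We choose the schedule so that these errors cancel as functions of
the input. At a coarse input resolution there are few conditions to satisfy,
and at a fine resolution each operation contributes little. The balance between
these effects is governed by one number $\nu$, which equals $d$ for Lipschitz
maps of a $d$-dimensional input. Table~\ref{tab:compare} compares the resulting
rates.

\begin{table}[ht]
\centering
\caption{Synthesis error for $J$ interacting operations of comparable size.
The last three rows are worst-case rates for Lipschitz dependence on the input.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
Result & Fixed $J$, large $D$ & Unrestricted $J$\\
\midrule
\citet{Sol26} & $O(J^2/D)$ & no decay\\
Balanced counts \citep{Tij80,PS26} & $O(J/D)$ & no decay\\
This paper, $d=1$ & $\Theta(1/D)$ & $\Theta(1/D)$\\
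This paper, $d=3$ & $\Theta(J^{1/4}/D)$ & $\Theta(D^{-5/6})$\\
This paper, any $d\ge3$ & $\Theta(J^{(d-2)/(2d-2)}/D)$ & $\Theta(D^{-1/2-1/d})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Why moving fields change the exponent}

If each operation added one fixed Lipschitz function of the input, the cost for
$d\ge3$ would be $O(J^{1/2-1/d}/D)$. The true exponent of $J$ is larger because
the function added by an operation changes along the trajectory. A pattern of
amplitude $\eps$ can be replaced by an unrelated one in time $\eps$. Thus $J$
operations can present $J/\eps$ independent patterns, while the input domain
has room for $\eps^{-d}$. These numbers agree at $J^{d/(d-1)}$, which is the
depth at which the worst-case error becomes first order.

\paragraph{Scope and trust boundary.}
We add one hypothesis to those of \citet{Sol26}, namely regularity of the fields
in the input. Section~\ref{sec:interpret} shows that without such a hypothesis
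no sublinear dependence on $J$ is possible. The theorems concern existence of
schedules, and their constants depend on the input and hidden dimensions. The
proofs use two published discrepancy theorems, stated in
Appendix~\ref{app:tools}.

\paragraph{Road map.}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} gives
the model and the upper bound, and Section~\ref{sec:necessity} gives the
converses. Section~\ref{sec:arch} checks the hypotheses for networks and derives
\eqref{eq:master}. Section~\ref{sec:discussion} lists what remains open.
Appendix~\ref{app:proofs} proves the rounding theorem.

\section{Related Work and Novelty Boundary}
\label{sec:related}

\subsection{Depth, precision, and library size}

The reachability model, the structural floor, and the metadata and arithmetic
radii are due to \citet{Sol26}. The closest subsequent work is \citet{PS26}.
They study library selection and depth jointly, and obtain exact or sharp rates
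when each operation writes to its own output coordinate. For interacting
autonomous fields and constant relaxed mixtures, their bound with the full
library is proportional to $D^{-1}\sum_{i\le\min\{J,2D\}}a_i$, where the $a_i$
are the ordered amplitudes. It has order $\min\{J,D\}/D$ for equal amplitudes.
Our gain requires neither decaying amplitudes nor separate output coordinates.

\subsection{Relaxed controls and rounding}

First-order approximation of relaxed controls by sum-up rounding is established
in \citet{SBD12}. \citet{Tij80} showed that every prefix count can be kept
within one of its fractional value. \citet{San09} proved first-order
convergence of Euler paths for nonconvex Lipschitz differential inclusions in a
finite-dimensional state space. Here one schedule must serve a continuum of
inputs, and Theorem~\ref{thm:lower} shows that the first-order rate then fails
to be uniform over libraries when $\nu>2$.

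\subsection{Discrepancy and approximation by sums}

The use of discrepancy to beat the sampling rate $n^{-1/2}$ for static sums is
well established; see \citet{Mat96}, \citet{Sie23}, and \citet{RR22}. Exponents
of the form $1/2+r/d$ are familiar from that subject. \citet{LX26} balance $n$
independent fractional Brownian paths of Hurst index $H<1/2$ to within
$O(n^{1/2-H}\sqrt{\log n})$, prove a lower bound of order $n^{1/2-H}$, and
identify a transition at $H=1/2$. They apply a subgaussian coloring to weighted
wavelet coefficients, and Lemma~\ref{lem:static}(b) uses the same device.

Our two external tools are the partial coloring theorem of \citet{LM15}, which
descends from \citet{Spe85}, and the subgaussian prefix theorem of
\citet{KRR24}, which builds on \citet{Ban12}. Partial coloring over dyadic
blocks with scale-dependent thresholds follows \citet{MS96}. The passage from
signs to many choices is the digit-by-digit rounding of \citet{LSV86}, used in
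this form by \citet{AB23} and \citet{HPVX25}. Finding a fractional coloring that
controls block totals before rounding it appears in \citet{BJMSS22}. Hadamard
matrices are the classical source of discrepancy lower bounds.

\paragraph{Summary of the boundary.}
The contribution is the joint law \eqref{eq:Psi} for state-dependent dynamics.
It includes the exponent $(\nu-2)/(2\nu-2)$, upper bounds free of logarithms at
all depths for $\nu\ne2$, and matching converses.

\section{Full-Map Synthesis with a Large Library}
\label{sec:model}

\subsection{Lifted state and reachable sets}

Let $\Xi$ be a compact metric space of inputs and let $\Z=C(\Xi;\R^q)$ carry the
norm $\norm f=\sup_\xi\norm{f(\xi)}_2$. Fix $z_0\in\Z$, a horizon $T$, and
$J\ge2$ fields $G_j:[0,T]\times\Z\to\Z$, called atoms. Put $h=T/D$ and
$t_k=kh$. A pure schedule $\sigma\in[J]^D$ and a measurable control $p$ with
values in the probability simplex $\Delta_J$ generate, from $z_0$,
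\[
 z^\sigma_{k+1}=z^\sigma_k+hG_{\sigma_k}(t_k,z^\sigma_k),
 \qquad
 \dot z(t)=\sum_jp_j(t)G_j(t,z(t)).
\]
Write $\RR_D$ for the set of pure endpoints and $\RR_\Rel$ for the closure of
the set of relaxed endpoints. The sets $\PP_D$ and $\PP_\Rel$ of paths are
defined in the same way, using linear interpolation and the uniform norm in
time. For a target $F^\star\in\Z$, put $E_D(F^\star)=\dist(F^\star,\RR_D)$ and
$E_\infty(F^\star)=\dist(F^\star,\RR_\Rel)$.

\subsection{The common tube and input regularity}

\begin{assumption}[Common tube]
\label{ass:tube}
Each relaxed control has a unique trajectory. These trajectories, and all pure
states at depths $D\ge D_0$, lie in a set $\mathcal K\subset\Z$. There is a
nondecreasing $v:[0,T]\to[0,V]$ such that, for all $j,t,t'$ and
$z,z'\in\mathcal K$,
\[
 \norm{G_j(t,z)}\le B,\qquad
 \norm{G_j(t,z)-G_j(t',z')}\le|v(t)-v(t')|+L_z\norm{z-z'}.
\]
\end{assumption}

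The tube assumption of \citet{Sol26} implies this one. In its Lipschitz case
take $v(t)=L_tt$, and in its bounded-variation case take $v$ to be the
accumulated variation. We write $W=V+L_zBT$.

\begin{definition}[Effective dimension]
\label{def:dim}
Let $\norm\cdot_\circ\ge\norm\cdot$ be a norm on a subspace $\Z_\circ$ of $\Z$.
It has \emph{effective dimension} $\nu>0$ with constant $A\ge1$ if, for every
integer $l\ge0$, there are nonempty sets $\mathcal E_l,\mathcal D_l$ of at most
$A2^{\nu l}$ linear functionals each, with $\mathcal D_0=\mathcal E_0$, such
that all $f\in\Z_\circ$ satisfy
\[
 |\lambda f|\le\norm f\quad(\lambda\in\mathcal E_l),\qquad
 |\lambda f|\le2^{-l}\norm f_\circ\quad(\lambda\in\mathcal D_l),
\]
and, for every $l_0\ge0$,
\begin{equation}
 \norm f\le A\Bigl(\max_{\lambda\in\mathcal E_{l_0}}|\lambda f|
 +\sum_{l>l_0}\max_{\lambda\in\mathcal D_l}|\lambda f|\Bigr).
 \label{eq:chain}
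\end{equation}
\end{definition}

For $r>0$ and $k=\lceil r\rceil-1$, let $\norm f_{C^r}$ be the largest of the
sup norms of the derivatives of $f$ of orders $0,\dots,k$ and the
$(r-k)$-H\"older constants of those of order $k$. Thus $r=1$ means Lipschitz.

\begin{lemma}[Two standard geometries]
\label{lem:examples}
\textnormal{(a)} If $\Xi$ has an $\eps$-net of size at most $A_0\eps^{-d}$ for
every $\eps\in(0,1]$, then $\max\{\norm f,\Lip f\}$ has effective dimension $d$,
with $A=A(A_0,q)$.

\noindent\textnormal{(b)} On $\Xi=[0,1]^d$, the norm $\norm\cdot_{C^r}$ has
effective dimension $d/r$, with $A=A(d,r,q)$.
\end{lemma}

\begin{proof}
By working coordinatewise we may take $q=1$. For (a), let $\Xi_l$ be a
$2^{-l}$-net of the stated size and let $\mathcal E_l$ consist of the
evaluations on $\Xi_l$. For $l\ge1$ let $\mathcal D_l$ consist of the
functionals $\frac12(f(\xi)-f(\xi'))$, where $\xi\in\Xi_l$ and $\xi'$ is a
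chosen nearest point of $\Xi_{l-1}$. Then
$\max_{\Xi_l}|f|\le\max_{\Xi_{l-1}}|f|+2\max_{\mathcal D_l}|\lambda f|$, and
\eqref{eq:chain} follows by continuity.

For (b), let $P_l$ be tensor Lagrange interpolation of degree $k$, at a fixed
pattern of interior nodes, on each dyadic cube of side $2^{-\lceil l/r\rceil}$.
Its node set $\Xi_l$ has at most $C2^{ld/r}$ points, and
$\sup|P_lf|\le C\max_{\Xi_l}|f|$. Taylor's theorem gives
$\sup|f-P_lf|\le C2^{-l}\norm f_{C^r}$. The partitions are nested, so
$P_l-P_{l-1}=P_l(I-P_{l-1})$. Let $\mathcal E_l$ be the evaluations on $\Xi_l$
and let $\mathcal D_l$ be the functionals $c(f-P_{l-1}f)(\xi)$, $\xi\in\Xi_l$,
for a small constant $c$. Now expand
$f=P_{l_0}f+\sum_{l>l_0}(P_l-P_{l-1})f$.
\end{proof}

\begin{assumption}[Input regularity]
\label{ass:input}
There are $\Lambda>0$ and a norm $\norm\cdot_\circ$ of effective dimension $\nu$
with constant $A$ such that $\norm{G_j(t,z(t))}_\circ\le\Lambda$ for all $j$,
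$t$, and relaxed trajectories $z$.
\end{assumption}

From now on $C$ and $c$ denote positive constants that depend only on
$(\nu,A)$, or on $(d,r)$ in Section~\ref{sec:necessity}. For $\nu>2$ put
\[
 \alpha=\frac12-\frac1\nu,\qquad
 \beta=\frac{\nu-2}{2\nu-2},\qquad
 D_J=J^{\nu/(\nu-1)}.
\]
Then $0<\alpha<\beta<\frac12$ and $J^\beta=D_J^{\alpha}=J/\sqrt{D_J}$.

\subsection{Balanced switching in the output norm}

For a scalar random variable $X$, let
$\norm X_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$. For a $\Z$-valued
variable $F$, $\norm F_{\psi_2}$ means the $\psi_2$ norm of $\norm F$. We use
the triangle inequality for this norm and the standard bounds
\begin{equation}
 \mathbb P(|X|>t)\le2e^{-t^2/\norm X_{\psi_2}^2},\qquad
 \Norm{\max_{i\le N}|X_i|}_{\psi_2}\le C\sqrt{\log(eN)}\,\max_i\norm{X_i}_{\psi_2}.
 \label{eq:psi}
\end{equation}
Also, $|X|\le\norm X_{\psi_2}$ holds with positive probability.

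\begin{theorem}[Rounding a slowly varying library]
\label{thm:round}
Let $g_{k,j}\in\Z_\circ$, for $0\le k<D$ and $j\in[J]$, satisfy
$\norm{g_{k,j}}_\circ\le1$. Suppose that
\begin{equation}
 \norm{g_{k,j}-g_{k',j}}\le|v_k-v_{k'}|
 \quad\text{for some }0\le v_0\le\dots\le v_{D-1}\le1.
 \label{eq:variation}
\end{equation}
Given $p_0,\dots,p_{D-1}\in\Delta_J$, put
$F_n(\sigma)=\sum_{k<n}\bigl(g_{k,\sigma_k}-\sum_jp_{k,j}g_{k,j}\bigr)$.
\begin{enumerate}
\item[\textnormal{(a)}] Some random schedule satisfies
$\norm{F_n}_{\psi_2}\le C\Psi_\nu(J,D)$ for every $n\le D$. Without
\eqref{eq:variation}, this holds with $\Psi_\nu(\infty,D)$.
\item[\textnormal{(b)}] If $\nu>2$, some schedule satisfies
$\max_n\norm{F_n}\le C\Psi_\nu(J,D)\bigl(1+J^{\alpha-\beta}\log(eD)\bigr)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proofs} gives the proof. It first reduces the problem to
choosing signs. For $\nu>2$, a random step then fixes all but polynomially many
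signs in $J$, and repeated partial coloring fixes the rest. The costs of the
partial colorings peak when about $D_J$ signs remain and decay geometrically on
both sides, apart from a term of lower order.

\subsection{Structural floor and the sharp finite-depth law}

\begin{theorem}[Pure-to-relaxed synthesis]
\label{thm:main}
Under Assumptions~\ref{ass:tube} and~\ref{ass:input}, put
$K=CTe^{L_zT}(\Lambda+W)$ with $C=C(\nu,A)$ sufficiently large. For every
$D\ge D_0$ and every target $F^\star$,
\begin{equation}
 |E_D(F^\star)-E_\infty(F^\star)|\le\dH(\RR_D,\RR_\Rel)
 \le K\,\frac{\Psi_\nu(J,D)}D.
 \label{eq:main}
\end{equation}
The path sets satisfy
$\dH(\PP_D,\PP_\Rel)\le\bigl(K\Gamma\,\Psi_\nu(J,D)+2BT\bigr)/D$ with
$\Gamma=\sqrt{\log(eD)}$. For $\nu>2$ one may also take
$\Gamma=1+J^{\alpha-\beta}\log(eD)$.
\end{theorem}

\begin{proof}[Proof, step by step]
First we freeze the fields along a relaxed trajectory $z$ with control $p$. Put
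$M=\Lambda+W$ and
\[
 g_{k,j}=\frac{G_j(t_k,z(t_k))}M,\qquad
 v_k=\frac{v(t_k)+L_zBt_k}M,\qquad
 p_k=\frac1h\int_{t_k}^{t_{k+1}}p(t)\,dt.
\]
Since $z$ is $B$-Lipschitz, these data satisfy the hypotheses of
Theorem~\ref{thm:round}.

Second, we compare the dynamics. For any schedule,
\[
 z_n^\sigma-z(t_n)
 =h\sum_{k<n}\bigl[G_{\sigma_k}(t_k,z_k^\sigma)-G_{\sigma_k}(t_k,z(t_k))\bigr]
 +hMF_n-Q_n,
\]
where
\[
 Q_n=\sum_{k<n}\int_{t_k}^{t_{k+1}}\sum_jp_j(t)
 \bigl[G_j(t,z(t))-G_j(t_k,z(t_k))\bigr]dt.
\]
The $k$th integral has norm at most $h(v(t_{k+1})-v(t_k)+L_zBh)$, so
$\norm{Q_n}\le hW$. With $e_n=\norm{z_n^\sigma-z(t_n)}$ and
$a_n=h(M\norm{F_n}+W)$ we obtain $e_n\le a_n+hL_z\sum_{k<n}e_k$. Induction gives
\begin{equation}
 e_n\le a_n+hL_z\sum_{k<n}(1+hL_z)^{n-1-k}a_k.
 \label{eq:gronwall}
\end{equation}
The coefficients on the right are deterministic and sum to
$(1+hL_z)^n\le e^{L_zT}$.

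Third, we choose the schedule. Theorem~\ref{thm:round}(a) and the triangle
inequality give $\norm{e_n}_{\psi_2}\le Che^{L_zT}M\Psi_\nu(J,D)$ for each $n$.
Some realization therefore has $e_D\le K\Psi_\nu(J,D)/D$. No maximum over time
is needed here. To bound $\max_ne_n$, use \eqref{eq:psi} or
Theorem~\ref{thm:round}(b). Interpolation inside a cell adds at most $2Bh$.

Conversely, a pure schedule defines a vertex-valued relaxed control for which
all $F_n$ vanish. Then \eqref{eq:gronwall} gives $\max_ne_n\le hWe^{L_zT}$. Both
directed bounds pass to closures. The first inequality in \eqref{eq:main} holds
for any two nonempty sets.
\end{proof}

\subsection{H\"older dependence on time}

\begin{corollary}[A H\"older law independent of library size]
In Assumption~\ref{ass:tube}, replace $|v(t)-v(t')|$ by $H_t|t-t'|^\vartheta$
with $0<\vartheta\le1$, and keep Assumption~\ref{ass:input}. Then, for
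$D\ge D_0$,
\[
 \dH(\RR_D,\RR_\Rel)\le Te^{L_zT}
 \Bigl[\frac{H_tT^\vartheta}{D^\vartheta}
 +\frac{L_zBT+C\Lambda\Psi_\nu(\infty,D)}D\Bigr].
\]
\end{corollary}

\begin{proof}
Repeat the preceding proof with $M=\Lambda$, the second sentence of
Theorem~\ref{thm:round}(a), and $\norm{Q_n}\le T(H_th^\vartheta+L_zBh)$.
\end{proof}

In the H\"older theorem of \citet{Sol26}, both terms carry a factor $J^2$.

\subsection{Interpretation: what input regularity buys}
\label{sec:interpret}

Under Assumption~\ref{ass:tube} alone, the worst-case order is $\min\{J,D\}/D$.
This is essentially known. Tijdeman's rounding and Abel summation bound the
unnormalized forcing $MF_n$ by $J(B+W)$, so \eqref{eq:gronwall} gives $O(J/D)$;
the distance is also trivially at most $2BT$. For the converse let
$n=\min\{J-1,D\}$. Take the zero atom and $n$ constant fields $f_1,\dots,f_n$,
where the $f_j$ are continuous functions on $[0,1]$, bounded by one, that
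realize all $2^n$ sign patterns. With $T=1$ and $z_0=0$, the relaxed endpoint
$\frac1{2D}\sum_jf_j$ is at distance at least $n/(2D)$ from every pure endpoint.
This is the $\ell_1$ obstruction of \citet{PS26}, placed inside $C([0,1])$.

At the other extreme, suppose $\nu>2$ and the atoms depend on neither time nor
state. A relaxed endpoint is $z_0+\sum_j\tau_jG_j$. After using atom $j$ for
$\lfloor\tau_j/h\rfloor$ steps, fewer than $J$ steps remain, and
Theorem~\ref{thm:round} rounds them at cost $O(J^\alpha/D)$. The difference
between $\alpha$ and $\beta$ is therefore due to the motion of the fields.

\section{Necessity of the Library-Size Price}
\label{sec:necessity}

Take $\Xi=[0,1]^d$, $q=1$, $T=1$, $z_0=0$, and
$\norm\cdot_\circ=\norm\cdot_{C^r}$, so that $\nu=d/r$. Let
$\mathfrak S_{d,r}(J,D)$ be the supremum of $\dH(\RR_D,\RR_\Rel)$ over libraries
with at most $J$ atoms that satisfy both assumptions with $D_0=1$ and
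$B,L_z,V,\Lambda\le1$.

\subsection{A matching lower bound at every depth and library size}

\begin{theorem}[Sharp joint law]
\label{thm:lower}
For all $J\ge2$ and $D\ge1$,
\[
 c\,\frac{\Psi_{d/r}(J,D)}D\le\mathfrak S_{d,r}(J,D)
 \le C\,\frac{\Psi_{d/r}(J,D)}D\qquad(d\ne2r).
\]
For $d=2r$ the upper bound holds, and
$\mathfrak S_{d,r}(J,D)\ge c\sqrt{\log(e\min\{J,D\})}/D$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and
Lemma~\ref{lem:examples}. Suppose first that $d>2r$.

\emph{The patterns.} For a power of two $m\ge1$, set $S=\lfloor m^r\rfloor$,
$J_0=\lfloor m^{d-r}\rfloor$, and $n=SJ_0$. Then $m^d/4\le n\le m^d$. Divide
$\Xi$ into $(2m)^d$ equal cubes $Q$. Let $\psi_Q$ be the rescaling to $Q$ of a
fixed smooth bump with values in $[0,1]$, supported in the interior and equal
to one at the center. Take a Sylvester--Hadamard matrix $H$ of order $(2m)^d$
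and index $n$ of its nonconstant rows by $a=(i,j)\in[S]\times[J_0]$. Put
\[
 \chi_a=\sum_QH_{aQ}\psi_Q.
\]
Then $\norm{\chi_a}\le1$ and $\norm{\chi_a}_{C^r}\le Cm^r$. The $\chi_a$ and the
constant function one are orthonormal for the uniform probability measure on
the cube centers.

\emph{The library.} Divide $[0,1]$ into $S$ equal time slots and let
$\phi(t)=\min\{1,4\dist(St,\mathbb Z)\}$. This function vanishes at slot
boundaries and equals one on the middle half of each slot. Define $G_0=0$ and,
for $j\in[J_0]$ and $t$ in slot $i$,
\begin{equation}
 G_j(t,z)=\eta\bigl[\phi(t)\chi_{(i,j)}+\phi(t)(1-\phi(t))\bigr],
 \qquad\eta=c_0m^{-r}.
 \label{eq:hard}
\end{equation}
These fields are $8S\eta$-Lipschitz in time and have $C^r$ norm at most
$C\eta m^r$. They are admissible if $c_0=c_0(d,r)$ is small. The second term in
\eqref{eq:hard} charges a schedule that seeks fractional coefficients by acting
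while $0<\phi<1$.

\emph{The teachers.} For $\tau\in[0,\frac1{2n}]^n$, run atom $j$ for time
$\tau_{(i,j)}$ within the middle half of slot $i$, and run $G_0$ otherwise.
There is room because $J_0/(2n)=1/(2S)$. Hence
$F_\tau=\eta\sum_a\tau_a\chi_a$ belongs to $\RR_\Rel$.

\emph{The error.} A pure endpoint has the form
$\frac\eta D(\sum_ab_a\chi_a+\Pi)$, where
\[
 b_{(i,j)}=\sum_{k:\ t_k\in\text{slot }i,\ \sigma_k=j}\phi(t_k),\qquad
 \Pi=\sum_{k:\ \sigma_k\ne0}\phi(t_k)(1-\phi(t_k)).
\]
Since $\dist(x,\mathbb Z)\le2x(1-x)$ on $[0,1]$, the Euclidean distance
$\dist_2(b,\mathbb Z^n)$ is at most $2\Pi$. By orthonormality, the uniform
distance from the endpoint to $F_\tau$ is at least
$\frac\eta D(\norm{b-D\tau}_2^2+\Pi^2)^{1/2}$. We also have
$\dist_2(D\tau,\mathbb Z^n)\le\norm{b-D\tau}_2+2\Pi$. Cauchy--Schwarz yields
\begin{equation}
 E_D(F_\tau)\ge\frac{\eta}{\sqrt5\,D}\dist_2(D\tau,\mathbb Z^n).
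 \label{eq:lattice}
\end{equation}
Choose $m$ to be the largest power of two with $m^{d-r}\le J-1$ and $m^d\le D$.
Then $m^d\ge c\min\{D_J,D\}$. Since $n\le D$, we may take every
$\tau_a=1/(2D)$, and \eqref{eq:lattice} gives
\[
 E_D(F_\tau)\ge\frac{\eta\sqrt n}{2\sqrt5\,D}
 \ge\frac{c\,(m^d)^\alpha}D\ge\frac{c\,\Psi_{d/r}(J,D)}D.
\]

\emph{The case $d\le2r$.} Put $m=\lfloor\min\{J-1,D\}^{1/d}\rfloor$. Use the
zero atom and the constant fields $f_k(\xi)=c_0|k|^{-r}\cos(2\pi k\cdot\xi)$ for
$k\in[m]^d$. These are admissible for small $c_0$ and orthogonal in $L^2(\Xi)$.
The map $\frac1{2D}\sum_kf_k$ is a relaxed endpoint, while all coefficients of a
pure endpoint lie in $D^{-1}\mathbb Z$. The distance between them is at least
$cD^{-1}(\sum_k|k|^{-2r})^{1/2}$. The sum is always at least $c$, and it is at
least $c\log(em)$ when $d=2r$.
\end{proof}

The nonzero atoms in \eqref{eq:hard} differ only in the one-bit weights
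$H_{aQ}$ applied to shared features. They become autonomous if time is appended
as a second state coordinate.

\subsection{One fixed teacher forces the exponent}

\begin{theorem}[Fixed-teacher converse]
\label{thm:fixed}
Let $d>2r$ and $J\ge2$. There are an admissible library with at most $J$ atoms
and a target $F^\star$, both independent of $D$, such that $E_\infty(F^\star)=0$
and
\[
 E_D(F^\star)\ge cJ^\beta/D
\]
for every $D$ with $2D_J\le D\le\frac12e^{cD_J}$, and for infinitely many
larger $D$.
\end{theorem}

\begin{proof}
Use \eqref{eq:hard} with the largest power of two $m$ such that
$m^{d-r}\le J-1$. Then $cD_J\le n\le D_J$ and $\eta\sqrt n\ge cJ^\beta$. Draw
$\tau$ uniformly from $[0,\frac1{2n}]^n$. Call $D$ hard if at least $n/8$
coordinates of $D\tau$ are at distance at least $1/4$ from $\mathbb Z$. For hard
$D$, \eqref{eq:lattice} gives the required bound for $F^\star=F_\tau$.

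If $D\ge2n$, each coordinate has this property independently with probability
at least $1/4$. By Hoeffding's inequality, $D$ fails to be hard with probability
at most $e^{-n/32}$. With probability at least $1/2$, every
$D\in[2n,\frac12e^{n/32}]$ is therefore hard. Almost surely, the number $1$ and
the $\tau_a$ are rationally independent. Kronecker's theorem then puts $D\tau$
near $(\frac12,\dots,\frac12)$ modulo $\mathbb Z^n$ for infinitely many $D$.
\end{proof}

\paragraph{Necessity consequence.}
For $d>2r$, the smallest constant in a bound $C_{\mathrm{syn}}/D$ that is valid
for all admissible libraries of size $J$ has order $J^{(d-2r)/(2d-2r)}$. This
remains true if the bound is required only for large $D$.

\section{Architecture Specializations and the Integrated Law}
\label{sec:arch}

\subsection{Layers that act on one input at a time}

\begin{proposition}[Lipschitz networks are input-regular]
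\label{prop:arch}
Let $(\Xi,\varrho)$ be as in Lemma~\ref{lem:examples}(a), let $z_0$ be
Lipschitz, and let Assumption~\ref{ass:tube} hold. Suppose
$G_j(t,z)(\xi)=\gamma_j(t,z(\xi),\xi)$, where
\[
 \norm{\gamma_j(t,x,\xi)-\gamma_j(t,x',\xi')}_2
 \le L_x\norm{x-x'}_2+L_\xi\varrho(\xi,\xi')
\]
on the states visited by relaxed trajectories. Then Assumption~\ref{ass:input}
holds with $\nu=d$ and $\Lambda=\max\{B,\ e^{L_xT}(L_x\Lip z_0+L_\xi)\}$.
\end{proposition}

\begin{proof}
Put $u(t)=L_x\norm{z(t)(\xi)-z(t)(\xi')}_2+L_\xi\varrho(\xi,\xi')$. Both inputs
are driven by the same control, so $u(t)\le u(0)+L_x\int_0^tu$ and
$u(t)\le e^{L_xT}u(0)$. The values of $G_j(t,z(t))$ at $\xi$ and $\xi'$ differ
by at most $u(t)$.
\end{proof}

This covers soft-threshold layers, ReLU blocks, and softmax attention with
regularized LayerNorm, for bounded weights on a bounded tube. These are the
unrouted architectures of \citet{Sol26}. The number $d$ is the covering
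dimension of the input set and may be much smaller than the ambient dimension.

\subsection{The integrated resource theorem}

Consider libraries $(G_j^\omega)_{j\le J}$ indexed by a compact metric space
$(\Omega,d_\Omega)$. Let $\Omega_s\subset\Omega$ be a set of at most $2^s$
parameters with covering radius $\delta_s$. Let $E_{\Omega,\infty}(F^\star)$ be
the distance from $F^\star$ to the union of the relaxed endpoint sets. Let
$E^{\mathrm{impl}}_{D,s}(F^\star)$ be its distance to the implemented depth-$D$
endpoints with $\omega\in\Omega_s$. Write $\Phi_L(T)=\int_0^Te^{Lt}dt$.

\begin{corollary}[Improved master law]
Suppose Assumptions~\ref{ass:tube} and~\ref{ass:input} hold with a common tube
and common constants, and
$\norm{G_j^\omega(t,z)-G_j^{\omega'}(t,z)}\le L_\Omega d_\Omega(\omega,\omega')$
on that tube. Suppose each implemented endpoint is within $\mathcal A_D$ of the
ideal endpoint with the same schedule and parameter. Then \eqref{eq:master}
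holds for every $D\ge D_0$.
\end{corollary}

\begin{proof}
We follow the argument of \citet{Sol26}. By Gronwall's inequality, moving
$\omega$ to a nearest point of $\Omega_s$ moves each relaxed endpoint by at most
$L_\Omega\Phi_{L_z}(T)\delta_s$. Apply Theorem~\ref{thm:main} to each library
indexed by $\Omega_s$, pair ideal with implemented endpoints, and add the three
Hausdorff distances.
\end{proof}

\paragraph{Architecture consequence.}
Suppose a depth-$L$ high-precision comparator has error of order $1/L$ and the
structural floor is zero. By Theorem~\ref{thm:lower}, the depth from which
accuracy matching is guaranteed for all admissible libraries has order $L$ when
$d<2r$, and order
\[
 \min\bigl\{J^{(d-2r)/(2d-2r)}L,\ L^{2d/(d+2r)}\bigr\}
\]
when $d>2r$. In the second case the linear exchange law is not uniform over
libraries, but subquadratic depth always suffices.

\section{Discussion and Limitations}
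\label{sec:discussion}

\paragraph{The critical dimension.}
At $d=2r$ the quantity $D\,\mathfrak S_{d,r}(J,D)$ lies between the powers $1/2$
and $2$ of $\log(e\min\{J,D\})$. We do not determine the correct power.

\paragraph{Whole paths.}
The sharp law at all depths concerns endpoint maps, as does the master law. For
$\nu>2$, the path bound has the same sharp order when
$\log D=O(J^{\beta-\alpha})$. At greater depths, and for $\nu\le2$, it carries
an extra factor of at most $\sqrt{\log(eD)}$, which may be unnecessary.

\paragraph{Search and execution.}
Our schedules depend on the whole relaxed trajectory, and we claim no efficient
algorithm for finding them. The metadata and arithmetic radii are unchanged.
Hard routing can violate Assumption~\ref{ass:input} and is not covered.

\section{Conclusion}

Input regularity limits the depth that a large library can cost. When smoothness
exceeds half the input dimension, library size has no effect on the worst-case
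synthesis rate. When it is less than half, the worst-case error decays as
$D^{-1/2-r/d}$ up to depth $J^{d/(d-r)}$, and as $J^{(d-2r)/(2d-2r)}/D$ beyond
it. All three rates are optimal up to constants.

\appendix

\section{Complete Proof of the Rounding Theorem}
\label{app:proofs}

\subsection{Two external results}
\label{app:tools}

For a random vector $Y$ in a Euclidean space, put
$\sg(Y)=\sup_{\norm u_2\le1}\norm{\langle u,Y\rangle}_{\psi_2}$. A coordinate of
a point in $[-1,1]^n$ is called fractional if it is not $\pm1$. In this appendix
$e_i$ denotes a standard basis vector.

\begin{theorem}[\citealp{LM15}]
\label{thm:LM}
Let $y\in[-1,1]^n$, $u_1,\dots,u_N\in\R^n$, and $c_1,\dots,c_N\ge0$ with
$\sum_ie^{-c_i^2/16}\le n/16$. For every $\eps>0$ there is $x\in[-1,1]^n$ such
that $|\langle x-y,u_i\rangle|\le c_i\norm{u_i}_2$ for all $i$, and at least
$n/2$ coordinates of $x$ have absolute value at least $1-\eps$.
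\end{theorem}

By compactness, we may take $\eps=0$ and allow countably many constraints.

\begin{theorem}[{\citealp[Theorem~1]{KRR24}}]
\label{thm:KRR}
For vectors $w_1,\dots,w_n$ in a Euclidean unit ball, there are random signs
$x_i\in\{\pm1\}$ with $\sg(\sum_{i\le m}x_iw_i)\le10$ for every $m\le n$.
\end{theorem}

\subsection{Reduction to signs}

Fix the array $(g_{k,j})$ of Theorem~\ref{thm:round}. A \emph{word} of length
$n$ is a list of triples $(k_i,a_i,b_i)$ with $k_1\le\dots\le k_n$ and
$a_i,b_i\in[J]$. Its letters are the functions
\[
 f_i=\tfrac12(g_{k_i,a_i}-g_{k_i,b_i}),\qquad\norm{f_i}_\circ\le1.
\]
Any subsequence of a word is a word.

\begin{proposition}[Signing a word]
\label{prop:sign}
For every word of length $n\ge1$ the following hold.
\begin{enumerate}
\item[\textnormal{(a)}] There are random signs with
$\norm{\sum_{i\le m}x_if_i}_{\psi_2}\le C\Psi_\nu(J,n)$ for every $m$. Without
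\eqref{eq:variation}, this holds with $\Psi_\nu(\infty,n)$.
\item[\textnormal{(b)}] If $\nu>2$, there are signs with
$\max_m\norm{\sum_{i\le m}x_if_i}\le C\Psi_\nu(J,n)(1+J^{\alpha-\beta}\log(en))$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:round} from Proposition~\ref{prop:sign}]
For a large integer $u_1$, choose
$p_k^{(u_1)}\in\Delta_J\cap2^{-u_1}\mathbb Z^J$ with
$\sum_k\norm{p_k^{(u_1)}-p_k}_1\le1$. We remove one binary digit at a time, for
$u=u_1,\dots,1$.

The vector $2^up_k^{(u)}$ has nonnegative integer entries with sum $2^u$. The
number of odd entries is therefore even and at most $2^u$. Pair their indices
and list all pairs in order of $k$. This gives a word of length at most $2^uD$.
Sign it by Proposition~\ref{prop:sign} and set
\[
 p_k^{(u-1)}=p_k^{(u)}+2^{-u}\sum_{i:\ k_i=k}x_i(e_{a_i}-e_{b_i})
 \in\Delta_J\cap2^{1-u}\mathbb Z^J.
\]
At the end, $p_k^{(0)}=e_{\sigma_k}$ defines a schedule. The initial
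approximation contributes at most one to $\norm{F_n}$, and stage $u$ contributes
the term $2^{1-u}\sum_{i:\,k_i<n}x_if_i$ to $F_n$.

We have $\Psi_\nu(J,2^uD)\le C2^{u/2}\Psi_\nu(J,D)$, also for $J=\infty$. In
case (a), stage $u$ therefore has $\psi_2$ norm at most
$C2^{-u/2}\Psi_\nu(J,D)$ conditionally on the earlier stages, and hence
unconditionally. In case (b) we also use $\log(e2^uD)\le(1+u)\log(eD)$. Summing
over $u$ proves both claims.
\end{proof}

\subsection{Partial coloring on intervals}

Put $\varphi(b,m)=\sqrt{\min\{b,m\}\log(e+b/m)}$, and note that
$\varphi(b,m)\le\sqrt{2b}$.

\begin{lemma}[Interval constraints]
\label{lem:interval}
For $l$ in a countable set, let $\mathcal V_l$ be a family of at most $N_l$
vectors in $[-\rho_l,\rho_l]^n$, where $N_l\ge1$. Let $\eps_l>0$ satisfy
$\sum_l\eps_l\le1$. Let $U\subset\R^n$ be a subspace of codimension at most
$n/32$, and let $y\in[-1,1]^n$. There is $\theta\in U$ such that
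$y+\theta\in[-1,1]^n$ has at most $n/2$ fractional coordinates and
\[
 \Bigl|\sum_{i\in I}\theta_iw_i\Bigr|\le C\rho_l\,\varphi(N_l/\eps_l,m)
\]
for all $l$, all $w\in\mathcal V_l$, all $m\ge1$, and all intervals
$I\subset[n]$ with $|I|\le m$.
\end{lemma}

\begin{proof}
Let $b_l$ be the power of two in $[64N_l/\eps_l,128N_l/\eps_l)$. For
$0\le u\le\log_2b_l$, restrict each $w\in\mathcal V_l$ to each aligned dyadic
block of length $2^{-u}b_l$ contained in $[n]$. Give these restrictions the
threshold $4\sqrt{2u}$. There are at most $\eps_l2^un/64$ of them, so their total
cost in Theorem~\ref{thm:LM} is at most
\[
 \frac n{64}\sum_l\eps_l\sum_{u\ge0}2^ue^{-2u}\le\frac n{32}.
\]
Give threshold zero to a basis of $U^\perp$. Theorem~\ref{thm:LM} applies; put
$\theta=x-y$. The sum of $\theta_iw_i$ over a block of length $2^{-u}b_l$ is at
most $4\rho_l\sqrt{2u\,2^{-u}b_l}$ in absolute value. In particular it vanishes
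for $u=0$.

An interval $I$ is a disjoint union of blocks of length $b_l$ and at most two
blocks of each smaller length. If $|I|\le m$, only
$u\ge u_0=\max\{0,\lceil\log_2(b_l/m)\rceil\}$ can occur. Summing gives
$C\rho_l\sqrt{(1+u_0)2^{-u_0}b_l}\le C\rho_l\varphi(N_l/\eps_l,m)$.
\end{proof}

\begin{lemma}[One round for functions]
\label{lem:oneround}
Let $\nu>2$, $m\ge1$, and $0<\delta\le1$. For $i\le n$, let $f'_i,f''_i$ have
$\norm\cdot_\circ$ norm at most $2$, with $\norm{f''_i}\le\delta$. For $U$ and
$y$ as in Lemma~\ref{lem:interval}, there is $\theta\in U$ such that
$y+\theta\in[-1,1]^n$ has at most $n/2$ fractional coordinates and
\begin{align}
 \Norm{\sum_{i\in I}\theta_if'_i}&\le Cm^\alpha
 &&\text{for intervals with }|I|\le m,\label{eq:short}\\
 \Norm{\sum_{i\in I}\theta_if''_i}&\le C\delta\sqrt{n\log(e+\delta^{-\nu}/n)}
 &&\text{for all intervals.}\label{eq:small}
\end{align}
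\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:interval} once, to two collections of families. In each
collection level $l$ has $N_l=A2^{\nu l}$ and $\rho_l=2^{1-l}$, and the weights
sum to less than $1/2$.

The first collection consists of the vectors $(\lambda f'_i)_i$,
$\lambda\in\mathcal D_l$, for $l\ge0$. Let $l_1=\lfloor\nu^{-1}\log_2m\rfloor$
and $\eps_l=\frac18(1+|l-l_1|)^{-2}$. By \eqref{eq:chain} with $l_0=0$, the left
side of \eqref{eq:short} is at most
\[
 C\sum_{l\le l_1}2^{l(\nu/2-1)}(1+l_1-l)+C\sum_{l>l_1}2^{-l}\sqrt{m(l-l_1)}
 \le Cm^\alpha.
\]
The estimate of the first sum uses $\nu>2$.

For the second collection, let $l_0$ be the least integer with
$2^{-l_0}\le\delta$. Use the vectors $(\lambda f''_i)_i$ with
$\lambda\in\mathcal E_{l_0}$ at level $l_0$ and $\lambda\in\mathcal D_l$ at
levels $l>l_0$. Take $\eps_l=\frac18(1+l-l_0)^{-2}$. Then
$N_l/\eps_l\le\delta^{-\nu}C^{1+l-l_0}$. By \eqref{eq:chain}, the left side of
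\eqref{eq:small} is at most
\[
 C\sum_{l\ge l_0}2^{-l}\sqrt{n\bigl[\log(e+\delta^{-\nu}/n)+1+l-l_0\bigr]},
\]
which has the asserted order.
\end{proof}

\begin{lemma}[Completing a fractional signing]
\label{lem:complete}
Let $\nu>2$. For any word and any coefficients $y_i\in[-1,1]$, at most $n_0\ge1$
of which are fractional, there are signs $x_i$ with
\[
 \max_m\Norm{\sum_{i\le m}(x_i-y_i)f_i}
 \le C\min\{n_0^\alpha,\ J^\beta+J^\alpha\log(en_0)\}.
\]
The bound $Cn_0^\alpha$ does not require \eqref{eq:variation}.
\end{lemma}

\begin{proof}
We work in rounds. In each round, restrict the word to the $n$ coordinates that
are still fractional and renumber them $1,\dots,n$. The cost of a round is
$\max_m\norm{\sum_{i\le m}\theta_if_i}$, and $n$ is at least halved.
Lemma~\ref{lem:oneround} with $f'=f$, $f''=0$, $m=n$, and $U=\R^n$ gives a round
of cost $Cn^\alpha$. These costs sum to $Cn_0^\alpha$.

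For the second bound, use a different round while $n\ge128D_J$. Put
$\delta=128J/n\le1$. Split $[n]$ into runs on which
$\lfloor(v_{k_i}+i/n)/\delta\rfloor$ is constant. There are at most $3/\delta$
runs. Each is an interval of length at most $128J$ on which $v_{k_i}$ varies by
at most $\delta$. Let $k'_i$ be the time index at the start of the run containing
$i$, and put
\[
 f'_i=\tfrac12(g_{k'_i,a_i}-g_{k'_i,b_i}),\qquad f''_i=f_i-f'_i.
\]
By \eqref{eq:variation}, $\norm{f''_i}\le\delta$. Let $U$ be the space of
$\theta$ such that $\sum_i\theta_i(e_{a_i}-e_{b_i})=0$ in $\R^J$ over each run.
Its codimension is at most $3J/\delta=3n/128\le n/32$.

Apply Lemma~\ref{lem:oneround} with $m=128J$. Since $\theta\in U$, each complete
run contributes zero to $\sum\theta_if'_i$. A prefix consists of complete runs
and part of one more. Moreover $\delta\sqrt n=128J^\beta\sqrt{D_J/n}$ and
$\delta^{-\nu}/n\le(n/D_J)^{\nu-1}$. The cost of the round is thus at most
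\[
 CJ^\alpha+CJ^\beta\sqrt{\frac{D_J}n\log\Bigl(e+\frac n{D_J}\Bigr)}.
\]
There is at most one round for each dyadic range of $n$, so these costs sum to
$CJ^\alpha\log(en_0)+CJ^\beta$. Once $n<128D_J$, the first bound finishes the
signing at cost $CD_J^\alpha=CJ^\beta$.
\end{proof}

Taking $y=0$ proves Proposition~\ref{prop:sign}(b). It also proves part (a) for
$\nu>2$ with the bound $Cn^\alpha$. The rest of the appendix removes the
dependence on the length of the word and treats $\nu\le2$.

\subsection{Euclidean vectors that control the uniform norm}

A finite family $(f_i)$ in $\Z$ is \emph{$\kappa$-dominated} by vectors $(w_i)$
in a Euclidean unit ball if
\[
 \Norm{\sum_i\theta_if_i}_{\psi_2}\le\kappa\,\sg\Bigl(\sum_i\theta_iw_i\Bigr)
\]
for all bounded random coefficients $\theta_i$. Domination is preserved when we
repeat members or form half-differences, doing the same to the $w_i$. If
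$f_i=\sum_{u\ge0}f_i^{(u)}$ and $(f_i^{(u)})_i$ is $\kappa_u$-dominated by
$(w_i^{(u)})_i$, then
\begin{equation}
 (f_i)\text{ is }\Bigl(\sum_{u\ge0}2(1+u)\kappa_u\Bigr)\text{-dominated by }
 w_i=\bigoplus_{u\ge0}\frac{w_i^{(u)}}{2(1+u)}.
 \label{eq:sumdom}
\end{equation}
Indeed, these vectors have norm at most one, and orthogonal projections do not
increase $\sg$. Infinite direct sums cause no difficulty, since finitely many
vectors span a finite-dimensional space.

\begin{lemma}[Finite families]
\label{lem:static}
Let $\norm{f_i}_\circ\le2$ for $i\le m$.
\begin{enumerate}
\item[\textnormal{(a)}] If $\norm{f_i}\le\delta\le1$ for all $i$, the family is
$C\delta\sqrt{m\log(e/\delta)}$-dominated.
\item[\textnormal{(b)}] The family is $C\kappa_\nu(m)$-dominated, where
$\kappa_\nu(m)=1$ for $\nu<2$ and $\kappa_\nu(m)=m^{1/2-1/\nu}\log^2(em)$ for
$\nu\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
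Write $F=\sum_i\theta_if_i$. All estimates below are stated in units of
$\sg(\sum_i\theta_iw_i)$.

(a) Take $w_i=e_i$, and let $l_0$ be least with $2^{-l_0}\le\delta$. A functional
at level $l\ge l_0$ in \eqref{eq:chain} has
$\norm{(\lambda f_i)_i}_2\le2^{1-l}\sqrt m$, which also bounds
$\norm{\lambda F}_{\psi_2}$. By \eqref{eq:psi},
$\norm F_{\psi_2}\le C\sum_{l\ge l_0}2^{-l}\sqrt{m(1+l)}$, as required.

(b) Put $\rho_l=2\sqrt A\,2^{l(\nu/2-1)}$. The vector
$w_i^{(l)}=\rho_l^{-1}(\lambda f_i)_{\lambda\in\mathcal D_l}$ has norm at most
one. If $\nu<2$, take $w_i=\bigoplus_lw_i^{(l)}/(2(1+l))$. Then
$\norm{\lambda F}_{\psi_2}\le2(1+l)\rho_l$ for $\lambda\in\mathcal D_l$, and
$\norm F_{\psi_2}\le C\sum_l(1+l)^{3/2}\rho_l\le C$.

If $\nu\ge2$, put $l_1=\lfloor\nu^{-1}\log_2m\rfloor$ and
$w_i=(l_1+2)^{-1/2}\bigl(e_i\oplus\bigoplus_{l\le l_1}w_i^{(l)}\bigr)$. Use the
summand $w_i^{(l)}$ at levels $l\le l_1$ and the summand $e_i$ at higher levels.
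This gives
\[
 \norm F_{\psi_2}\le C\sqrt{l_1+2}\,
 \Bigl(\sum_{l\le l_1}\rho_l\sqrt{1+l}+\sum_{l>l_1}2^{-l}\sqrt{m(1+l)}\Bigr)
 \le C(l_1+1)^2m^{1/2-1/\nu}.\qedhere
\]
\end{proof}

\begin{lemma}[Freezing time]
\label{lem:freeze}
Under \eqref{eq:variation}, the indices $0,\dots,D-1$ split into at most $3J^2$
intervals, called slots, with the following property. Let $\bar g_{k,j}$ be the
value of $g_{\cdot,j}$ at the start of the slot containing $k$. Then the family
$(g_{k,j}-\bar g_{k,j})_{k,j}$ is $C$-dominated.
\end{lemma}

\begin{proof}
Let $\pi_u(k)$ be the least $k'$ with
$\lfloor2^uv_{k'}\rfloor=\lfloor2^uv_k\rfloor$. Put
$u_0=\lceil2\log_2J\rceil$. The slots are the fibers of $\pi_{u_0}$, and there
are at most $2^{u_0}+1\le3J^2$ of them. By \eqref{eq:variation},
\[
 g_{k,j}-\bar g_{k,j}
 =\sum_{u\ge u_0}\bigl(g_{\pi_{u+1}(k),j}-g_{\pi_u(k),j}\bigr).
\]
The term of index $u$ has uniform norm at most $2^{-u}$ and $\norm\cdot_\circ$
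norm at most $2$. It is determined by $(\pi_{u+1}(k),j)$, so it takes at most
$(2^{u+1}+1)J$ values. By Lemma~\ref{lem:static}(a), these terms form a
$C\sqrt{2^{-u}J(1+u)}$-dominated family. Apply \eqref{eq:sumdom} with the index
$u-u_0$. The resulting constant is at most $C\sqrt{2^{-u_0}J(1+u_0)}\le C$.
\end{proof}

\subsection{Leaving few fractional signs}

The next lemma makes prescribed sums vanish exactly while keeping every prefix
subgaussian. Its bounds do not depend on the length of the sequence.

\begin{lemma}[Exact cancellation within types]
\label{lem:sparse}
Let $w_1,\dots,w_n$ lie in a Euclidean unit ball, and assign each index a type
$\tau(i)\in[Q]$. There is a random $y\in[-1,1]^n$ with at most $CQ^2$ fractional
coordinates such that $\sum_{i:\,\tau(i)=\tau}y_i=0$ for every type $\tau$ and
\[
 \sg\Bigl(\sum_{i\le m}y_iw_i\Bigr)\le C\log(eQ)\qquad\text{for every }m.
\]
\end{lemma}

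\begin{proof}
Put $R=\lceil\sqrt{300\log(4Q)}\rceil$. Reserve a set $\mathcal B_\tau$ of $R$
indices of each type $\tau$, or all its indices if there are fewer. The union
$\mathcal B$ has at most $QR\le CQ^2$ elements. Put
$\ell=1+\lfloor\log_2(QR)\rfloor$.

List $\mathcal B$ in increasing order and consider the aligned dyadic blocks of
this list of lengths $1,2,\dots,2^{\ell-1}$. For $t\in\mathcal B$, let $\mu_t$ be
the indicator vector of the blocks containing $t$. For $m\le n$, let $\zeta_m$ be
the indicator vector of the blocks in the binary decomposition of the initial
segment $\mathcal B\cap[1,m]$. Then
\[
 \langle\mu_t,\zeta_m\rangle=\mathbf1_{\{t\le m\}},\qquad
 \norm{\mu_t}_2,\ \norm{\zeta_m}_2\le\sqrt\ell.
\]
Set $c_\tau=R^{-1}\sum_{t\in\mathcal B_\tau}\mu_t\otimes w_t$, so that
$\norm{c_\tau}_2\le\sqrt\ell$. Apply Theorem~\ref{thm:KRR} to the vectors
\[
 3^{-1/2}\bigl(w_i\oplus e_{\tau(i)}\oplus\ell^{-1/2}c_{\tau(i)}\bigr),
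 \qquad i\notin\mathcal B.
\]
Let $S_\tau$ be the sum of the resulting signs $x_i$ of type $\tau$. Define
$y_i=x_i$ for $i\notin\mathcal B$ and $y_t=-S_\tau/R$ for
$t\in\mathcal B_\tau$. Every type sums to zero; if $|\mathcal B_\tau|<R$, this is
because $S_\tau=0$. Moreover,
\[
 \sum_{i\le m}y_iw_i
 =\sum_{i\le m,\ i\notin\mathcal B}x_iw_i
 -(\zeta_m^\top\otimes I)\sum_{i\notin\mathcal B}x_ic_{\tau(i)}.
\]
Hence $\sg(\sum_{i\le m}y_iw_i)\le10\sqrt3\,(1+\ell)$.

Finally, $\norm{S_\tau}_{\psi_2}\le10\sqrt3$. By \eqref{eq:psi}, the event that
all $|S_\tau|\le R$ has probability at least $1/2$, and on this event
$y\in[-1,1]^n$. Condition on it. This at most doubles each expectation
$\mathbb Ee^{X^2/t^2}$. By Jensen's inequality, it multiplies each $\psi_2$ norm
by at most $\sqrt2$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Proposition~\ref{prop:sign}(a)]
Suppose $\nu\le2$. By Lemma~\ref{lem:static}(b), the letters are
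$C\kappa_\nu(n)$-dominated, and this does not use \eqref{eq:variation}. Under
\eqref{eq:variation}, the array $\bar g$ of Lemma~\ref{lem:freeze} takes at most
$3J^3$ values. It is therefore $C\kappa_\nu(J)$-dominated. By
Lemma~\ref{lem:freeze} and \eqref{eq:sumdom}, so are the array $g$ and the
letters. Apply Theorem~\ref{thm:KRR} to the better of the two dominating
families, and note that $\min\{\kappa_\nu(J),\kappa_\nu(n)\}=\Psi_\nu(J,n)$.

Suppose $\nu>2$. The bound $Cn^\alpha$ is in Lemma~\ref{lem:complete}, so it
remains to prove the bound $CJ^\beta$. Let $(w'_{k,j})$ dominate $g-\bar g$ as in
Lemma~\ref{lem:freeze}. Within one slot, $\bar g_{k,j}$ takes at most $J$ values.
Lemma~\ref{lem:static}(b) gives vectors $(w''_{k,j})$ that
$C\kappa_\nu(J)$-dominate it there. Choose them in mutually orthogonal spaces for
different slots. Put
\[
 w_{k,j}=2^{-1/2}(w'_{k,j}\oplus w''_{k,j}),\qquad
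 w_i=\tfrac12(w_{k_i,a_i}-w_{k_i,b_i}),\qquad
 \bar f_i=\tfrac12(\bar g_{k_i,a_i}-\bar g_{k_i,b_i}).
\]
Let the type of $i$ be the triple formed by the slot of $k_i$, $a_i$, and $b_i$.
There are at most $Q=3J^4$ types, and $\bar f_i$ depends only on the type. Take
$y$ from Lemma~\ref{lem:sparse}.

Fix $m$, and let $I$ be the set of $i\le m$ for which $k_i$ lies in the slot of
$k_m$. Each earlier slot contributes zero to $\sum y_i\bar f_i$, because every
type sums to zero. Thus
\[
 \sum_{i\le m}y_if_i=\sum_{i\le m}y_i(f_i-\bar f_i)+\sum_{i\in I}y_i\bar f_i.
\]
The first sum is controlled by the projection of $\sum_{i\le m}y_iw_i$ onto the
space of the $w'$. The second is controlled by its projection onto the space of
the $w''$ for the current slot. Since $\alpha<\beta$,
\[
 \Norm{\sum_{i\le m}y_if_i}_{\psi_2}
 \le C(1+\kappa_\nu(J))\log(eJ)\le CJ^\alpha\log^3(eJ)\le CJ^\beta.
\]
Every realization of $y$ has at most $CJ^8$ fractional coordinates.
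Lemma~\ref{lem:complete} turns it into signs $x$, changing each prefix sum by at
most $C(J^\beta+J^\alpha\log(eJ))\le CJ^\beta$. The triangle inequality completes
the proof.
\end{proof}

\end{document}
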